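# Funnel tracking for drill strings with unknown variable coefficients and monotone friction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A drill string is driven and observed at its top, while the quantity of interest is the angular velocity of the bit. For constant coefficients and a known wave travel time, Berger, Govindaraj, Mitra and Reis keep a corrected tracking error in a performance funnel by feeding back the delayed bit velocity. We treat the actual tracking error, for unknown coefficients of bounded variation, unknown travel time and unknown bit inertia. The friction laws are unknown, monotone and of linear growth. The distributed one is locally Lipschitz and of bounded variation in space, and the one at the bit may be set-valued. Given a priori bounds on the string, its initial state and the reference, and a preview of the reference by one travel time, a controller that measures only the top velocity attains any prescribed accuracy after a uniform learning time. For piecewise smooth friction this time is polynomial in the inverse accuracy. With shorter preview the controller attains the optimal worst-case error, up to the prescribed accuracy. If a delayed bit error is also measured and the reference is known in advance, no a priori bounds are needed and the correction term vanishes after finite time.

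**Keywords:** Nonlinear PDE-ODE model, wave equation, prescribed performance, inverse problem, monotone friction

## 1 Introduction

In rotary drilling, torque reaches the bit through a long elastic pipe. The pipe consists of sections of different stiffness and rubs against the borehole, and neither this friction nor the friction at the bit is well known. Downhole measurements arrive late or not at all. One would therefore like to steer the bit from the surface without an accurate model.

Regulation to a constant speed from surface data is achieved by a PI controller in [16]. Adaptive designs for linear hyperbolic models are given in [1, 7]. When the model is known, time-varying references can be followed by solving the wave equation sidewise, starting at the far end. This idea appears in flatness-based drilling control [13], in nodal profile control [11], and, for coefficients of bounded variation, in [15]. Funnel control [17] prescribes a time-varying error bound for uncertain plants. It has recently been applied to the motor angle of a flexible shaft [18], where the error at the far end is not constrained.

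The closest work is that of Berger, Govindaraj, Mitra and Reis [5]. They study the model

$$
\begin{aligned}
\rho(\xi)\phi_{tt}&\in(G(\xi)\phi_\xi)_\xi-F_d(\xi,\phi_t),\qquad 0<\xi<\ell,\\
J\phi_{tt}(\ell,t)&\in-\Gamma(G\phi_\xi)(\ell,t)-F_e(\phi_t(\ell,t)),\\
(G\phi_\xi)(0,t)&=u(t),\qquad z(t)=\phi_t(0,t),\qquad y(t)=\phi_t(\ell,t).
\end{aligned}\tag{1.1}
$$

Here $\phi$ is the rotation angle, $\rho$ the density, $G$ the shear modulus, and $J,\Gamma>0$ are bit parameters. The friction laws are $F_d$ and $F_e$. The input is the top torque $u$, and $z$ and $y$ are the top and bit velocities. A wave crosses the string in the time $\omega=\int_0^\ell\sqrt{\rho/G}\,d\xi$.

The main result [5, Thm. 4.4] provides a controller with bounded signals and

$$|y(t-\omega)-y_{\rm ref}(t-\omega)+I(t)|<\psi(t-\omega),\qquad t\ge0,\tag{1.2}$$

where $\psi$ is the funnel boundary and $I$ is a correction term adapted from [4]. It assumes constant $\rho,G$ and bounded, single-valued, monotone friction, with $F_d$ of class $C^2$ and $F_e$ continuous. The controller is tuned with the exact values of $\omega$, $\sqrt{\rho G}$ and $\Gamma/J$. It processes $y(t-\omega)$, which is reconstructed from top data only approximately when $F_d\ne0$. The correction $I$ need not become small. Variable coefficients and a mismatch in $\omega$ are posed as open problems in [5, Sec. 6].

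We solve the tracking problem in both of these situations, with different controllers, and we bound the actual error. Our class of strings (Assumption 2.1) contains that of [5, Thm. 4.4]. It allows coefficients of bounded variation, monotone friction of linear growth, and Coulomb friction at the bit. The distributed friction must be locally Lipschitz in the velocity and of bounded variation in space.

1. **Only $z$ is measured** (Theorem 4.2). Given a priori bounds on the string, the initial state and the reference, and a preview of the reference by $\omega$, we obtain $|y-y_{\rm ref}|\le\varepsilon$ after a uniform time $T_\varepsilon$. The overshoot is bounded independently of $\varepsilon$. For piecewise smooth friction, $T_\varepsilon$ is polynomial in $1/\varepsilon$. A preview $p<\omega$ adds the error $(\omega-p)\|\dot y_{\rm ref}\|_\infty$, which no controller can avoid in the worst case (Proposition 4.3).
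2. **A delayed bit error is also measured**, as in [5] (Theorem 4.4). If the reference is known in advance, one controller works for all admissible strings, with no parameters or bounds supplied. It guarantees (1.2), and $I(t)=0$ after finite time.

The main step is to show that finitely many step responses at the top determine the whole nonlinear string up to a small error. The price is complexity: our controllers select a model and invert it, and they are far more elaborate than the feedback law of [5].

### 1.1 Control objective

Let $y_{\rm ref}\in W^{1,\infty}(\mathbb R)$ and let $\psi$ be a funnel boundary with $\inf\psi>0$. We seek bounded velocities and torques along the whole string, together with

$$|y(t)-y_{\rm ref}(t)|<\psi(t).\tag{1.3}$$

The input has no effect on $y$ before time $\omega$. We therefore ask for (1.3) after a finite time, and for all $t\ge0$ when the funnel is initially wide enough. A controller has *preview* $p\in\mathbb R$ if, for a fixed string and initial state, $u|_{[0,t]}$ is determined by $y_{\rm ref}|_{(-\infty,t+p]}$ for every $t$.

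### 1.2 Notation

We write $s_+=\max\{s,0\}$, $\|\cdot\|_2$ for the $L^2$ norm in space, and $\operatorname{Var}$ for total variation. Unless stated otherwise, $C$ and $\lambda$ are positive constants that depend only on the data $K,\Lambda,\gamma$ of Section 2. The letter $\kappa$ denotes positive absolute constants. All three may change from line to line. We use the elementary inequalities

$$\|h\|_\infty^2\le C\|h\|_2\|h\|_{H^1},\qquad \|h\|_2^2\le(\|h\|_\infty+\operatorname{Var}h)\,\sup_x\Big|\int_0^xh\Big|.\tag{1.4}$$

The second follows from an integration by parts.

### 1.3 Organization of the article

Section 2 fixes the class of strings and proves comparison estimates. Section 3 treats two open-loop problems: inverting a known string and identifying an unknown one. Section 4 contains the controllers and the main theorems, and Section 5 concludes.

## 2 Travel-time coordinates and comparison estimates

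### 2.1 Physical assumptions

Let $F_d$ be single-valued. Introduce $x=\omega^{-1}\int_0^\xi\sqrt{\rho/G}\in[0,1]$ and

$$v=\phi_t,\qquad \sigma=G\phi_\xi-\int_0^\xi F_d(\cdot,0),\qquad Z=\sqrt{\rho G},\qquad m=J/\Gamma,$$

$$F(x,v)=\omega\sqrt{G/\rho}\,\big(F_d(\xi,v)-F_d(\xi,0)\big),\qquad H(y)=\Gamma^{-1}F_e(y)+\int_0^\ell F_d(\cdot,0).$$

Then (1.1) becomes

$$\omega Zv_t=\sigma_x-F(x,v),\qquad \frac{\omega}{Z}\sigma_t=v_x,\qquad m\dot y=-\sigma(1,t)-f,\quad f\in H(y),\tag{2.1}$$

with $y=v(1,\cdot)$, $z=v(0,\cdot)$ and $u=\sigma(0,\cdot)$. We call $P=(\omega,m,Z,F,H)$ a *string*. We fix an arbitrary $\gamma>0$, put

$$u=\gamma z+w,\tag{2.2}$$

and regard $w$ as the input. The gain $\gamma$ need not match the impedance $Z$.

**Assumption 2.1.** Let $K\ge1$, and let $\Lambda:[0,\infty)\to(0,\infty)$ be nondecreasing. The class $\mathcal P=\mathcal P(K,\Lambda)$ consists of the strings that satisfy the following for all $R>0$.

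- (a) $\omega,m,Z(x)\in[1/K,K]$ and $\operatorname{Var}Z\le K$.
- (b) $F$ is measurable in $x$, with $F(x,0)=0$ and $|F(x,v)|\le K(1+|v|)$. Each $F(x,\cdot)$ is nondecreasing and has Lipschitz constant $\Lambda(R)$ on $[-R,R]$.
- (c) $\operatorname{Var}F(\cdot,v)\le\Lambda(R)$ for $|v|\le R$.
- (d) $H$ is maximal monotone with domain $\mathbb R$, and $|f|\le K(1+|y|)$ for $f\in H(y)$.

The *piecewise smooth* subclass $\mathcal P_s$ is defined by one more condition.

- (e) Outside a set of at most $K$ exceptional velocities, which may depend on the string, $H$ and all $F(x,\cdot)$ are $C^2$ functions. Their first two derivatives are bounded there by $\Lambda(R)$ for velocities in $[-R,R]$.

Every string covered by [5, Thm. 4.4] lies in some $\mathcal P(K,\Lambda)$. A *model* is a string with $Z\in C^1[0,1]$.

With the resolvent $\mathcal J_H=(\mathrm{id}+H)^{-1}$, define

$$d_R(P,\tilde P)=|\omega-\tilde\omega|+|m-\tilde m|+\|Z-\tilde Z\|_2+\Big\|\sup_{|v|\le R}|F-\tilde F|(\cdot,v)\Big\|_2+\sup_{|s|\le R}|\mathcal J_Hs-\mathcal J_{\tilde H}s|.$$

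Convergence of strings means convergence in every $d_R$. Mollifying $Z$ shows that models are dense in $\mathcal P$ and in $\mathcal P_s$.

The class $\mathcal P$ is compact. To see this, apply Helly's theorem to $Z$ and to $F(\cdot,v)$ for rational $v$, and then use (b) and dominated convergence. The resolvents are nondecreasing and 1-Lipschitz with $|\mathcal J_H0|\le K$, so the Arzelà–Ascoli theorem applies to them. A limit $\mathcal J$ is the resolvent of the graph $\{(\mathcal Js,s-\mathcal Js):s\in\mathbb R\}$. This graph inherits the growth bound, and hence has domain $\mathbb R$.

### 2.2 Solutions and estimates

Let $\mathcal X=L^2(0,1)^2\times\mathbb R$. A *solution* is a locally Lipschitz function $X=(v,\sigma,y)$ with values in $\mathcal X$ such that $v,\sigma$ are locally bounded in $H^1(0,1)$ and (2.1), (2.2) hold almost everywhere. By (1.4), $v$ and $\sigma$ are jointly continuous. The equations give

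$$\|v\|_{H^1}+\|\sigma\|_{H^1}\le C(1+\|X\|+\|\dot X\|).\tag{2.3}$$

For each constant input $c$ there is a *steady state* $\bar X(c)$. It is given by

$$-c\in\gamma\bar v+\int_0^1F(x,\bar v)\,dx+H(\bar v),\qquad \bar\sigma(x)=\gamma\bar v+c+\int_0^xF(\cdot,\bar v).$$

By monotonicity, $c\mapsto\bar v(c)$ is well defined, onto $\mathbb R$ and $\gamma^{-1}$-Lipschitz, and $|\bar v(c)|\le(|c|+K)/\gamma$.

Let $X$ be a solution for $P$. Let $\hat X$ have the same regularity, with $\hat y=\hat v(1,\cdot)$ and input $\hat w=\hat\sigma(0,\cdot)-\gamma\hat v(0,\cdot)$, and let $\hat f$ be locally bounded. The *residual* $\mathbf r(t)\in\mathcal X$ consists of the right sides minus the left sides of the three equations (2.1) for $P$, evaluated at $(\hat X,\hat f)$. Put

$$a=v-\hat v,\quad b=\sigma-\hat\sigma,\quad g=F(x,v)-F(x,\hat v),\quad E=\frac\omega2\int_0^1\Big(Za^2+\frac{b^2}Z\Big)dx+\frac m2a(1)^2.$$

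Integration by parts yields

$$\dot E=-\gamma a(0)^2-a(0)(w-\hat w)-\int_0^1ga\,dx-a(1)(f-\hat f)+\langle\mathbf r,X-\hat X\rangle.\tag{2.4}$$

In particular, two solutions for the same string satisfy

$$E(t)+\frac\gamma2\int_{t_0}^t(z-\hat z)^2\le E(t_0)+\frac1{2\gamma}\int_{t_0}^t(w-\hat w)^2.\tag{2.5}$$

Condition (c) is not used in the rest of this section.

**Lemma 2.2.** *Let $w$ be locally Lipschitz, and let $v_0,\sigma_0\in H^1(0,1)$ with $\sigma_0(0)=\gamma v_0(0)+w(0)$. Then there is a unique solution on $[0,\infty)$ with $X(0)=(v_0,\sigma_0,v_0(1))$. It satisfies*

$$\|\dot X(t)\|^2\le C\Big(D_0^2+\int_0^t\dot w^2\Big),\tag{2.6}$$

*where $D_0$ depends only on $P$ and $X(0)$, and $D_0=0$ if $X(0)$ is a steady state.*

*Proof.* Uniqueness follows from (2.5). For (2.6), take $\hat X\equiv X(0)$ and a constant $\hat f\in H(y(0))$. The residual is constant. Its norm $D_0$ is zero at a steady state, for the appropriate $\hat f$. By (2.4),
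$$\dot E\le C(w-w(0))^2+CD_0\sqrt E,$$
so $\sqrt{E(h)}\le CD_0h+O(h^{3/2})$. Now apply (2.5) to $X$ and $X(\cdot+h)$, divide by $h^2$, and let $h\to0$.

For $w\in W^{2,\infty}(0,T)$ and initial data as above, [5, Cor. 3.4] provides a solution $X\in W^{1,1}(0,T;\mathcal X)$ with $v,\sigma\in H^1$ for almost all $t$. We use it with $\ell=\Gamma=1$, $\rho=\omega Z$, $G=Z/\omega$ and $J=m$. This regularity suffices for the argument just given, so $X$ is a solution in our sense.

For general $w$, approximate in $H^1(0,T)$ by smooth inputs with the same initial value. By (2.5), (2.6) and (2.3), the solutions converge in $C([0,T];\mathcal X)$, are equi-Lipschitz, and are bounded in $H^1$. Thus $v$ and $\sigma$ converge uniformly. A subsequence of the friction terms $f$ converges weakly in $L^2(0,T)$, and its limit lies in $H(y)$ by maximal monotonicity. ∎

The next estimate uses a multiplier adapted to the variation of $Z$. For linear strings, exponential decay under a bounded variation hypothesis goes back to [8].

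**Lemma 2.3.** *Let $X,\hat X$ be solutions for $P,\hat P\in\mathcal P$ on $[t_0,t]$, with $|\hat v|+|\hat f|\le R$ and $\|d\hat X/dt\|\le B$. Then, with $C,\lambda$ depending also on $R$,*

$$
\begin{aligned}
&\|X(t)-\hat X(t)\|^2+\int_{t_0}^te^{-2\lambda(t-s)}(z-\hat z)^2ds\\
&\qquad\le C\Big(e^{-2\lambda(t-t_0)}\|X(t_0)-\hat X(t_0)\|^2+\sup_{[t_0,t]}|w-\hat w|^2+(1+B^2)\,d_R(P,\hat P)\Big).
\end{aligned}
$$

*If $\hat P=P$, it suffices to assume either $|\hat v|\le R$, or that every $F(x,\cdot)$ has global Lipschitz constant $\Lambda(R)$.*

*Proof.* Put $d=d_R(P,\hat P)$. Then $d\le C$, and the residual of $\hat X$ satisfies $\|\mathbf r\|\le C(1+B)d$.

*Step 1 (Friction terms).* We have $|g|\le C|a|$. For $|v|\le R+1$ this is the Lipschitz bound. Otherwise $|a|\ge1$, and it follows from the growth bound. Since $ga\ge0$, we get $g^2\le Cga$.

Let $\Delta=\mathcal J_H(\hat y+\hat f)-\hat y$. Then $|\Delta|\le d$ and $\hat f-\Delta\in H(\hat y+\Delta)$. Monotonicity gives $(a(1)-\Delta)(f-\hat f+\Delta)\ge0$. With the growth bound on $H$, this implies $a(1)(f-\hat f)\ge-Cd(1+|a(1)|)$. Hence (2.4) gives

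$$\dot E\le-\frac\gamma2a(0)^2-\frac1C\|g\|_2^2+C(w-\hat w)^2+Cd+C(1+B)d\sqrt E.$$

If $\hat P=P$, then $\mathbf r=0$ and $a(1)(f-\hat f)\ge0$, so only the bound $|g|\le C|a|$ is needed.

*Step 2 (Multiplier).* Let $\mu(x)=\exp(-x-\operatorname{Var}_{[0,x]}\log Z)$ and $Q=-\omega\int_0^1\mu ab\,dx$. Then $|Q|\le CE$ and

$$\dot Q\le-\frac12\int_0^1\Big(\mu Z(a^2)_x+\frac\mu Z(b^2)_x\Big)dx+C(\|g\|_2+\|\mathbf r\|)\sqrt E.$$

Both functions $\theta=\mu Z^{\pm1}$ lie between $1/C$ and $C$, and $e^x\theta(x)$ is nonincreasing. For $0\le h\in W^{1,1}$, write $\theta h'=e^x\theta\,(e^{-x}h)'+\theta h$ and integrate by parts. This gives

$$-\int_0^1\theta h'\le\theta(0)h(0)-\theta(1)h(1)-\int_0^1\theta h.$$

Apply this with $h=a^2$ and $h=b^2$, and use $b(0)=\gamma a(0)+w-\hat w$. We obtain

$$\dot Q\le-\frac EC+C\big(a(0)^2+(w-\hat w)^2+\|g\|_2^2+\|\mathbf r\|^2\big).$$

For a small fixed $\epsilon>0$, the function $\mathcal V=E+\epsilon Q$ is equivalent to $E$ and satisfies

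$$\dot{\mathcal V}\le-2\lambda\mathcal V-\frac\gamma4a(0)^2+C(w-\hat w)^2+C(1+B^2)d.$$

Integration proves the claim. ∎

Comparison with the steady state $\bar X(0)$ gives, for every solution,

$$\|X(t)\|\le C\Big(1+\|X(0)\|+\sup_{[0,t]}|w|\Big).\tag{2.7}$$

We also need the equations along characteristics. Take $Z$ left-continuous. On almost every line $x'\mapsto(x',t\pm\omega(x'-x))$, the functions $v,\sigma$ are absolutely continuous and satisfy $\sigma'=\pm Zv'+F$. Integration by parts gives

$$(\sigma\mp Zv)(x,t)=(\sigma\mp Zv)\big(x_0,t\pm\omega(x_0-x)\big)+\int_{x_0}^x\big(F(x',v)\,dx'\mp v\,dZ(x')\big),\tag{2.8}$$

where $v$ is evaluated on the line. By continuity, this holds on every such line segment.

**Lemma 2.4.** *If $w$ and $z$ are bounded on $[0,\infty)$, then so are $v$, $\sigma$ and $\dot y$.*

*Proof.* Fix $t_*\ge\omega$, and let $\Theta(x)$ be the maximum of $|v(x,t)|+|\sigma(x,t)|$ over $|t-t_*|\le\omega(1-x)$. By (2.8) with $x_0=0$,

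$$\Theta(x)\le C(1+\|w\|_\infty+\|z\|_\infty)+C\int_{[0,x)}\Theta\,(dx'+|dZ|).$$

Gronwall's inequality for measures bounds $\Theta$ independently of $t_*$. On $[0,\omega]$ we use continuity. The bound on $\dot y$ follows from (2.1). ∎

## 3 The open-loop system

### 3.1 Inversion of a known model

We let a fictitious high-gain feedback act directly on the bit of the model, and transport the resulting motion to the top by the sidewise method [11, 13, 15]. The fictitious feedback makes the torque Lipschitz even if the friction law jumps.

**Lemma 3.1.** *Let $\hat P\in\mathcal P$ be a model, let $k\ge1$ and $t_0\ge0$, and let $y_d\in W^{1,\infty}(\mathbb R)$ with $|y_d|,|\dot y_d|\le K$. Let $y^*$ solve*

$$\hat m\dot y^*=-k(y^*-y_d)-f^*,\quad f^*\in\hat H(y^*),\qquad y^*(t_0-\hat\omega)=y_d(t_0-\hat\omega).$$

*Then $\hat P$ has a solution $X^*=(v^*,\sigma^*,y^*)$ on $[t_0,\infty)$ with*

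$$|y^*-y_d|\le3K^2/k,\qquad |v^*|+|\sigma^*|+|f^*|\le R_*,\qquad |v^*_t|+|\sigma^*_t|\le Ck,$$

*where $R_*$ depends only on $K$. Its input $w^*(t)=\sigma^*(0,t)-\gamma v^*(0,t)$ is determined by $y_d|_{(-\infty,t+\hat\omega]}$.*

*Proof.* The scalar inclusion has a unique locally Lipschitz solution, since $\hat H$ is maximal monotone and the forcing is Lipschitz [6, Ch. III]. For $e=y^*-y_d$, monotonicity gives $ef^*\ge-K(1+K)|e|$. Hence $\hat me\dot e\le-ke^2+3K^2|e|$, and so $k|e|\le3K^2$.

The data $v^*(1,\cdot)=y^*$ and $\sigma^*(1,\cdot)=ke$ are therefore bounded in terms of $K$ and have Lipschitz constant $Ck$. Extend them by constants to $t<t_0-\hat\omega$.

Now read (2.8), with $x_0=1$, as a Volterra equation in $x$ for bounded continuous functions of $t\in\mathbb R$. Picard iteration solves it locally. The growth bound on $\hat F$, the bound $\int|\hat Z'|\le K$ and Gronwall's inequality give a bound depending only on $K$. Thus the solution extends to $x=0$.

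Gronwall's inequality for differences in $t$ gives the Lipschitz constant $Ck$ in $t$. By (2.8) the solution is then Lipschitz in $x$ as well, and differentiation gives (2.1). Its value at $(0,t)$ involves only data on $[t-\hat\omega,t+\hat\omega]$. ∎

The number $R_*$ is fixed from now on.

### 3.2 Identification of a linear string

A *linear string* satisfies Assumption 2.1(a) and has $F(x,v)=\alpha(x)v$ and $H(y)=\beta y$, where $\alpha$ is measurable and $0\le\alpha,\beta\le L$. Let $\vartheta(t)=\min\{t,1\}$. Let $X^1=(v^1,\sigma^1,y^1)$ be the solution with zero initial state and input $\vartheta$, and let $z^1$ be its top velocity. By (2.3), (2.6) and (2.7), $|v^1|\le C$. In this subsection $C$ may depend on $L$.

The next lemma is a quantitative Borg–Marchenko theorem. Comparing fundamental matrices through decaying solutions is the idea of the method of spectral mappings [19] and of Bennewitz's proof [3]. Here energy inequalities replace the usual asymptotic expansions, which allows a rough impedance, damping and an unknown length together. Hölder stability for a damping coefficient and a potential, in a different setting, is proved in [2].

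**Lemma 3.2.** *If two linear strings satisfy $\|e^{-t}(z^1-\tilde z^1)\|_{L^2(0,\infty)}\le\eta$, then*

$$|\omega-\tilde\omega|+|m-\tilde m|+\|Z-\tilde Z\|_2+\sup_x\Big|\int_0^x(\alpha-\tilde\alpha)\Big|\le C\eta^\kappa.$$

*Proof.* We may assume $0<\eta\le1$ and $\omega\le\tilde\omega$. Stretch the first string to $[0,\omega]$, writing $Z,\alpha$ for $Z(x/\omega)$ and $\alpha(x/\omega)/\omega$. Stretch the second to $[0,\tilde\omega]$ in the same way. The Laplace transformed equations are

$$U'=\mathcal A(x,s)U,\qquad U=\binom VS,\qquad \mathcal A=\begin{pmatrix}0&s/Z\\ sZ+\alpha&0\end{pmatrix}.$$

Let $\Phi(x,s)$ be the fundamental matrix with $\Phi(0,s)=\mathrm{id}$, so that $\det\Phi=1$. Let $\chi(x,s)$ be the solution with $\chi(\omega,s)=(1,-ms-\beta)^\top$. Both are entire in $s$.

*Step 1 (Growth and decay).* For a solution $U$, put $N=Z|V|^2+|S|^2/Z$ and $W=\operatorname{Re}(V\bar S)$. Then

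$$2|W|\le N,\qquad W'=(\operatorname{Re}s)N+\alpha|V|^2.\tag{3.1}$$

Where $Z$ is constant, $N'=(4\operatorname{Re}s+2\alpha/Z)W$. At a jump of $\log Z$ of size $j$, $N$ changes by a factor between $e^{-|j|}$ and $e^{|j|}$. Approximating $Z$ by step functions of no larger variation gives

$$|U(x')|\le Ce^{|\operatorname{Re}s||x-x'|}|U(x)|\qquad\text{for all }x,x',s.\tag{3.2}$$

Fix $s_0\ge\max\{3,K\}$, depending only on $K$ and $L$, with $s_0\ge2\sup(\alpha/Z)$ and $ms_0>\beta$ for both strings. Let $\pm\operatorname{Re}s\ge s_0$ and $U=\chi$. Then $\mp W(\omega)>0$. By (3.1), $\mp W$ is positive throughout, and
$$|W|'\le-\big(|\operatorname{Re}s|-\sup(\alpha/Z)\big)N.$$
It follows that

$$|\operatorname{Re}s|\int_x^\omega N\le2|W(x)|\le Ce^{-2|\operatorname{Re}s|x}|\chi(0,s)|^2.$$

If $x\le\omega-1/|\operatorname{Re}s|$, the left side is at least $|\chi(x,s)|^2/C$ by (3.2). For the remaining $x$, apply (3.2) from the point $\omega-1/|\operatorname{Re}s|\ge0$. Thus

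$$|\chi(x,s)|\le Ce^{-|\operatorname{Re}s|x}|\chi(0,s)|\qquad\text{for }|\operatorname{Re}s|\ge s_0.\tag{3.3}$$

*Step 2 (The Wronskian is small).* Let $D(s)=\det(\chi(0,s),\tilde\chi(0,s))$. Write $\chi(0,s)=(V_0,S_0)^\top$ and $\Delta=S_0-\gamma V_0$. On $\operatorname{Re}s=1$, the Laplace transform of $(v^1,\sigma^1)$ is a multiple of $\chi$. The condition at the top shows that $\Delta\ne0$ and that the factor is $(1-e^{-s})/(s^2\Delta)$. Hence the transform of $z^1-\tilde z^1$ is

$$\frac{1-e^{-s}}{s^2}\,\frac{D(s)}{\Delta(s)\tilde\Delta(s)}.$$

By (3.2), $|\Delta|,|\tilde\Delta|\le C|s|$ on this line. By Plancherel's theorem, $\Omega(s)=D(s)(\sinh(s)/s)^4$ has $L^2$ norm at most $C\eta$ there.

The function $\Omega$ is entire of exponential type at most $2K+4$. By the Paley–Wiener theorem [14, Thm. 19.3], it is the Laplace transform of a function on $[-2K-4,2K+4]$ with $L^2$ norm at most $C\eta$. So $|\Omega|\le C\eta$ for $|\operatorname{Re}s|\le s_0$, and

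$$|D(s)|\le C\eta|s|^4\qquad\text{for }1\le|\operatorname{Re}s|\le s_0.\tag{3.4}$$

*Step 3 (A nearly constant matrix).* For $x\in[0,\omega]$ let $M(x,s)=\Phi(x,s)\tilde\Phi(x,s)^{-1}$. For $\pm\operatorname{Re}s\ge s_0$, the sign of $W(0)$ gives $|V_0\mp S_0|\ge|\chi(0,s)|$. Let $\Xi_\pm$ be the matrix with columns $\chi(0,s)/(V_0\mp S_0)$ and $(\pm1,1)^\top$. It is bounded and analytic, and its determinant is one. Put

$$M_\pm=(\Phi\Xi_\pm)(\tilde\Phi\tilde\Xi_\pm)^{-1}.$$

Each entry of $M_\pm$ is a sum of two products. Each product pairs an entry from a first column of $\Phi\Xi_\pm$ or $\tilde\Phi\tilde\Xi_\pm$ with an entry from a second column. By (3.2) and (3.3), $|M_\pm|\le C$ on the half-plane. Moreover,

$$M=(\Phi\Xi_\pm)\begin{pmatrix}1&0\\ \theta_\pm&1\end{pmatrix}(\tilde\Phi\tilde\Xi_\pm)^{-1},\qquad \theta_\pm=\frac{D}{(V_0\mp S_0)(\tilde V_0\mp\tilde S_0)},\qquad|\theta_\pm|\le1.$$

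On the lines $\operatorname{Re}s=\pm s_0$, (3.2) gives $|\chi(0,s)|,|\tilde\chi(0,s)|\ge1/C$. With (3.4), we obtain there
$$|M-M_\pm|\le C\min\{1,\eta|s|^4\}\le C\eta^{1/8}|s|^{1/2}.$$

The function $M$ is bounded between these lines. For $|\operatorname{Re}s|\le2$, Cauchy's formula gives

$$M(x,s)-M(x,0)=\frac s{2\pi i}\Big(\int_{\operatorname{Re}s'=s_0}-\int_{\operatorname{Re}s'=-s_0}\Big)\frac{M(x,s')}{s'(s'-s)}\,ds'.$$

The corresponding integrals of $M_\pm$ vanish, as one sees by closing each contour in its half-plane. Since $|s'|\le(1+|s|)|s'-s|$, we conclude that

$$|M(x,s)-M(x,0)|\le C(1+|s|)^2\eta^{1/8}\qquad\text{for }|\operatorname{Re}s|\le2.\tag{3.5}$$

*Step 4 (Impedance and damping).* With $q(x)=\int_0^x(\alpha-\tilde\alpha)$, we have $M(x,0)=\left(\begin{smallmatrix}1&0\\ q&1\end{smallmatrix}\right)$. At $s=1$, the first row of $M'=\mathcal AM-M\tilde{\mathcal A}$ reads

$$M_{11}'=M_{21}/Z-M_{12}(\tilde Z+\tilde\alpha),\qquad M_{12}'=M_{22}/Z-M_{11}/\tilde Z.$$

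Integration and (3.5) show that the primitives of $q/Z$ and of $1/Z-1/\tilde Z$ are bounded by $C\eta^{1/8}$. Both functions have variation at most $C$, and $q$ is Lipschitz. By (1.4), on $[0,\omega]$,

$$\|Z-\tilde Z\|_2+\|q\|_\infty\le C\eta_1,\qquad\eta_1=\eta^{1/32}.\tag{3.6}$$

*Step 5 (Length and inertia).* Write $\tilde\chi(\omega,s)=(\tilde V,\tilde S)^\top$ and

$$D_1(s)=\det(\chi(\omega,s),\tilde\chi(\omega,s))=\tilde S+(ms+\beta)\tilde V.$$

We have $\det(\chi,M\tilde\chi)=D$. Therefore (3.2) and (3.4)–(3.6) give $|D_1(s)|\le C\eta_1|s|^4$ for $1\le\operatorname{Re}s\le2$.

Choose $\operatorname{Re}s=1$ and $|s|=\eta_1^{-1/4}$. Then $|D_1|\le C$ and $|\tilde S|\le C|s|$, so $|\tilde V|\le C$. Consequently

$$-\tilde W(\omega)=(m+\beta)|\tilde V|^2-\operatorname{Re}(\tilde V\overline{D_1})\le C.$$

On the other hand $\tilde W(\tilde\omega)<0$, so (3.1) and (3.2) give
$$-\tilde W(\omega)\ge\int_\omega^{\tilde\omega}\tilde N\ge(\tilde\omega-\omega)|s|^2/C.$$
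Hence $\tilde\omega-\omega\le C\eta_1^{1/2}$.

For $s=1$ and $s=2$ we have $D_1(s)=(m-\tilde m)s+\beta-\tilde\beta+O(\tilde\omega-\omega)$. Thus $|m-\tilde m|\le C\eta_1^{1/2}$. Finally, return to $[0,1]$. Since $\int_0^1|\tilde Z(\omega x)-\tilde Z(\tilde\omega x)|\,dx\le C(\tilde\omega-\omega)$ and $\tilde\alpha$ is bounded, this adds at most $C(\tilde\omega-\omega)^{1/2}$ to (3.6). ∎

### 3.3 Identification of the nonlinear string

Let $\zeta_P^{c,c'}$ be the top velocity of the solution that starts at $\bar X(c)$ and has input $c+(c'-c)\vartheta$. Put $R_1=R_*+K$, and fix an integer $c_*\ge\gamma R_1+2K(1+R_1)+2$. Then $|\bar v(c)|\le R_1$ implies $|c|\le c_*-2$.

For $|c|,|c'|\le c_*$, (2.3), (2.6) and (2.7) bound $|v|+|f|$ and $\|\dot X\|$ along these solutions by a constant $R_2$. Apply Lemma 2.3 first to two steady states, letting $t\to\infty$, and then to the responses. This gives

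$$\|\zeta_P^{c,c'}-\zeta_{\tilde P}^{\tilde c,\tilde c'}\|^2_{L^2(0,T)}\le Ce^{2\lambda T}\big(d_{R_2}(P,\tilde P)+|c-\tilde c|^2+|c'-\tilde c'|^2\big).\tag{3.7}$$

For $n\in\mathbb N$ and $\mathcal Q\subset\mathcal P$, define

$$\mathcal G_n=\tfrac1n\mathbb Z\cap[-c_*,c_*],\qquad |\zeta|_n=\max_{c,c'\in\mathcal G_n}\|\zeta^{c,c'}\|_{L^2(0,n)},$$

$$\delta_n(\mathcal Q)=\sup\big\{d_{R_*}(P,\tilde P):\ P,\tilde P\in\mathcal Q,\ |\zeta_P-\zeta_{\tilde P}|_n\le n^{-2}\big\}.$$

We estimate $\delta_n$ by linearizing at steady rotations. Linearization is a standard device in nonlinear inverse problems [12]; see [9] for the identification of a damping law in a hyperbolic system.

**Proposition 3.3.** *We have $\delta_n(\mathcal P)\to0$ as $n\to\infty$, and $\delta_n(\mathcal P_s)\le Cn^{-\kappa}$.*

*Proof.* Write $\bar v$ and $\tilde v$ for the steady velocities of $P$ and $\tilde P$.

*Step 1 (Reduction).* Suppose that $\eta\in[0,1]$ bounds each of

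$$|\omega-\tilde\omega|+|m-\tilde m|+\|Z-\tilde Z\|_2,\qquad \sup_{|c|\le c_*}|\bar v(c)-\tilde v(c)|,\qquad \int_{-R_1}^{R_1}\sup_x\Big|\int_0^x\partial_v(F-\tilde F)(\cdot,v)\Big|\,dv.$$

We claim that $d_{R_*}(P,\tilde P)\le C\eta^{1/4}$.

Both friction laws vanish at $v=0$. Hence $|\int_0^x(F-\tilde F)(\cdot,v)|\le\eta$ for $|v|\le R_1$. Condition (c) and (1.4) give $\|(F-\tilde F)(\cdot,v)\|_2\le C\eta^{1/2}$. For each $x$, the Lipschitz bound gives
$$\sup_{|v|\le R_1}|F-\tilde F|^2\le C\int_{-R_1}^{R_1}|F-\tilde F|\,dv.$$
Integration in $x$ settles the $F$-term of $d_{R_*}$.

For $|s|\le R_*$, put $y=\mathcal J_Hs$ and $f=s-y\in H(y)$. Then $|y|\le R_1$, and $y=\bar v(c)$ for $c=-\gamma y-\int_0^1F(\cdot,y)-f$. Put
$$\tilde y=\tilde v(c),\qquad \tilde f=-c-\gamma\tilde y-\int_0^1\tilde F(\cdot,\tilde y)\in\tilde H(\tilde y).$$
Then $|y-\tilde y|+|f-\tilde f|\le C\eta$. The resolvent $\mathcal J_{\tilde H}$ is 1-Lipschitz and maps $\tilde y+\tilde f$ to $\tilde y$. So $|\mathcal J_{\tilde H}s-y|\le C\eta$, which proves the claim.

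*Step 2 (Piecewise smooth friction).* Let $P,\tilde P\in\mathcal P_s$ with $|\zeta_P-\zeta_{\tilde P}|_n\le n^{-2}$, and put $h=1/n$. We may assume that $n$ is large. The responses with $c'=c$ give $|\bar v-\tilde v|\le h^2$ on $\mathcal G_n$, and hence $|\bar v-\tilde v|\le Ch$ on $[-c_*,c_*]$.

Let $v\in[-R_1,R_1]$ have distance at least $C_1h$ from the exceptional velocities of both strings, where $C_1$ is a large constant. This excludes a set of measure at most $Ch$. Choose $c$ with $c,c+h\in\mathcal G_n$ and $|\bar v(c)-v|+|\tilde v(c)-v|\le Ch$.

Let $X^1$ belong to the linear string with $\alpha=\partial_vF(\cdot,\bar v(c))$ and $\beta=H'(\bar v(c))$. Set
$$\hat X=\bar X(c)+hX^1,\qquad \hat f=\min H(\bar v(c)+hy^1).$$
Since $|v^1|\le C$, the velocities of $\hat X$ avoid the exceptional set when $C_1$ is large. By Taylor's formula, the residual is at most $Ch^2$.

Compare $\hat X$ with the true response, which has the same input and initial state. By (2.4), $\dot E\le-\gamma a(0)^2+Ch^2\sqrt E$. Hence $\int_0^ta(0)^2\le Ch^4t^2$, and so

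$$\big\|e^{-t}\big(\zeta_P^{c,c+h}-\bar v(c)-hz^1\big)\big\|_{L^2(0,\infty)}\le Ch^2.$$

The same holds for $\tilde P$. Use the hypothesis on $(0,n)$ and the boundedness of $z^1,\tilde z^1$ on $(n,\infty)$. This gives $\|e^{-t}(z^1-\tilde z^1)\|_{L^2(0,\infty)}\le Ch$.

Now apply Lemma 3.2. Replacing $\bar v(c)$ and $\tilde v(c)$ by $v$ changes the derivatives of $F$ and $\tilde F$ by at most $Ch$. The excluded velocities contribute at most $Ch$ to the integral in Step 1. Thus Step 1 applies with $\eta=Ch^\kappa$.

*Step 3 (General friction).* Suppose that $\delta_n(\mathcal P)$ does not tend to zero. By compactness and (3.7), there are $P,\tilde P\in\mathcal P$ with $d_{R_*}(P,\tilde P)>0$ and $\zeta_P^{c,c'}=\zeta_{\tilde P}^{c,c'}$ on $[0,\infty)$ for all $c,c'\in[-c_*,c_*]$. In particular, $\bar v=\tilde v$ on this interval.

By Lebesgue's differentiation theorem and Fubini's theorem, almost every $v\in[-R_1,R_1]$ has the following properties:

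- $F(x,\cdot)$ and $\tilde F(x,\cdot)$ are differentiable at $v$ for almost all $x$;
- $\min H$ and $\min\tilde H$ are differentiable at $v$, so that $H(v)$ and $\tilde H(v)$ are singletons.

For such $v$, choose $c$ with $\bar v(c)=v$ and repeat the construction of Step 2, letting $h\to0$. By dominated convergence, the residual is $o(h)$ in $L^2(0,T;\mathcal X)$ for each $T$. By (2.4), $(\zeta_P^{c,c+h}-v)/h\to z^1$ in $L^2(0,T)$, and likewise for $\tilde P$. So $z^1=\tilde z^1$.

Lemma 3.2 now applies with $\eta=0$, where the dependence of $L$ on $v$ is harmless. Step 1 with $\eta=0$ gives $d_{R_*}(P,\tilde P)=0$, a contradiction. ∎

## 4 Controller design

Given $\hat P,k,t_0,y_d$ and the input $w^*$ of Lemma 3.1, both controllers use the law

$$\boxed{\,u=\gamma z+w,\qquad w(t)=w^*(t)+\big(w(t_0)-w^*(t_0)\big)(1+t_0-t)_+,\qquad t\ge t_0.\,}\tag{4.1}$$

The last term keeps $w$ continuous at $t_0$. We first quantify the effect of a wrong model.

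**Proposition 4.1.** *In the setting of Lemma 3.1, let $P\in\mathcal P$ and $\delta=d_{R_*}(P,\hat P)$. Let $X$ be a solution for $P$ on $[0,\infty)$ whose input is locally Lipschitz and obeys (4.1).*

*(a) For $t\ge t_0$,*
$$|y(t)-y_d(t)|\le C\Big(\frac1k+k\sqrt\delta+\big(1+\|X(0)\|+\sup_{[0,t_0]}|w|\big)e^{-\lambda(t-t_0)}\Big).$$

*(b) There is $\delta_*\in(0,1]$, depending only on $K,\Lambda,\gamma$, such that $\delta\le\delta_*k^{-4}$ implies*
$$|z(t)|\le R_*+1+C'B^2e^{-\lambda(t-t_0)}\qquad\text{for }t\ge t_0+C'.$$
*Here $B=1+t_0+\sup_{[0,t_0]}|w|+\|\dot w\|_{L^\infty(0,t_0)}$, and $C'$ depends only on $K,\Lambda,\gamma,k,P$ and $X(0)$.*

*Proof.* (a) Use (2.7) up to time $t_0+1$. From then on, compare $X$ with $X^*$ by Lemma 2.3, and use $|y^*-y_d|\le C/k$.

(b) Let $P^\circ$ be obtained from $P$ by clipping the velocity argument of $F$ to $[-R_*-1,R_*+1]$. Then $P^\circ\in\mathcal P$, its distributed friction is globally Lipschitz, and $d_{R_*}(P^\circ,\hat P)=\delta$. Let $X^\circ$ be the solution for $P^\circ$ with input $w^*$ that starts at time $t_0$ in the steady state for $w^*(t_0)$.

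By (2.6), $\|X^\circ(t_0+h)-X^\circ(t_0)\|\le Ckh$ for $h\le1$. Lemma 2.3, applied to $X^\circ$ and $X^\circ(\cdot+h)$, then gives $\|\dot X^\circ\|\le Ck$. By (2.3) and (2.7), $\|v^\circ\|_{H^1}+\|v^*\|_{H^1}\le Ck$. Comparing $X^\circ$ with $X^*$ and using (1.4), we get

$$\|v^\circ(t)-v^*(t)\|_\infty^2\le Ck\big(e^{-\lambda(t-t_0)}+k\sqrt\delta\big).$$

For small $\delta_*$, this is at most one when $t\ge t_0+C'$, where $C'\ge1$.

From that time on, $|v^\circ|\le R_*+1$. So $X^\circ$ is a solution for $P$ itself, with the same input as $X$. Lemma 2.3 and (2.7) give $\|X-X^\circ\|\le C'Be^{-\lambda(t-t_0)}$. By (2.3) and (2.6), $\|v-v^\circ\|_{H^1}\le C'B^2(1+t-t_0)$. The claim follows from (1.4), with a smaller $\lambda$. ∎

In particular, a mismatch in the travel time never causes unbounded energy, by (2.7). For $0<\delta\le1$, the choice $k=\delta^{-1/4}$ gives an asymptotic error of at most $C\delta^{1/4}$.

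### 4.1 Measurement at the top only

The design parameters are $n\in\mathbb N$, $k\ge1$, a finite set $\mathcal M$ of models, and the preview $p$. As in [5], the input starts at the compatible value $w(0)=u(0)-\gamma z(0)$.

> **Controller A.**
>
> 1. *Experiment.* For each pair $(c,c')\in\mathcal G_n^2$ in turn, move $w$ linearly to $c$ in one time unit and hold it there for $n$ units. Then apply $c+(c'-c)\vartheta$ for $n$ units, and record $z$ on this last interval as $\zeta^{c,c'}$. The experiment ends at $t_0=(2n+1)(2c_*n+1)^2$.
> 2. *Selection.* Let $\hat P$ be the first element of $\mathcal M$ that minimizes $|\zeta-\zeta_{\hat P}|_n$.
> 3. *Tracking.* Apply (4.1) with $y_d(t)=y_{\rm ref}(t-(\hat\omega-p)_+)$.

The controller measures only $z$. By Lemma 3.1, it has preview $p$.

**Theorem 4.2.** *Fix $K,\Lambda,\gamma$, and let $\mathcal Q$ be $\mathcal P$ or $\mathcal P_s$. There is $A>0$ such that for every $\varepsilon\in(0,1]$ there are $n,k,\mathcal M$ and $T_\varepsilon$ with the following property. Let $P\in\mathcal Q$ and $p\in\mathbb R$. Let $v_0,\sigma_0\in H^1(0,1)$ and $y_{\rm ref}\in W^{1,\infty}(\mathbb R)$ satisfy $|v_0|,|\sigma_0|,|y_{\rm ref}|,|\dot y_{\rm ref}|\le K$. Then, under Controller A:*

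*(i) The closed loop has a unique global solution, and $u,w,v,\sigma,\dot y$ are bounded.*

*(ii) $|y(t)-y_{\rm ref}(t)|\le A$ for all $t\ge0$.*

*(iii) For all $t\ge T_\varepsilon$ we have $|y(t)-y_{\rm ref}(t-(\omega-p)_+)|\le\varepsilon$, and hence*
$$|y(t)-y_{\rm ref}(t)|\le\varepsilon+(\omega-p)_+\|\dot y_{\rm ref}\|_\infty.$$

*For $\mathcal Q=\mathcal P_s$ one can take $T_\varepsilon\le C\varepsilon^{-\nu}$, with an absolute constant $\nu$.*

*In particular, if $p\ge\omega$, for instance $p=K$, then (1.3) holds for all $t\ge0$ whenever $\psi>\varepsilon$ on $[0,\infty)$ and $\psi>A$ on $[0,T_\varepsilon]$.*

*Proof.* Let $k\ge1$; it is fixed in Step 4.

*Step 1 (Existence and overshoot).* The input $w$ is prescribed on $[0,t_0]$. Afterwards it is determined by the recorded data and the reference. It is Lipschitz, so Lemma 2.2 gives a unique global solution. For any $\mathcal M\subset\mathcal P$, we have $|w|\le C$ independently of $n$ and $k$, because $c_*$ and $R_*$ do not depend on them. By (2.7), $\|X(t)\|\le C$ for all $t$. This proves (ii).

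*Step 2 (Accuracy of the data).* By Lemma 2.3, at the end of each holding period the state is within $Ce^{-\lambda n}$ of $\bar X(c)$. By (2.5), $|\zeta-\zeta_P|_n\le Ce^{-\lambda n}$. Using Proposition 3.3, choose the least $n$ with

$$Ce^{-\lambda n}\le\tfrac14n^{-2},\qquad\delta_n(\mathcal Q)\le\delta_*k^{-4}.$$

*Step 3 (Accuracy of the model).* By compactness of $\mathcal P$ and (3.7), the responses of the strings in $\mathcal Q$ form a totally bounded set for $|\cdot|_n$. The responses of the models in $\mathcal Q$ are dense in it. Choose a finite set $\mathcal M\subset\mathcal Q$ of models whose responses form a $\frac14n^{-2}$-net.

The selected model then satisfies $|\zeta-\zeta_{\hat P}|_n\le\frac12n^{-2}$. Hence $|\zeta_P-\zeta_{\hat P}|_n\le n^{-2}$, and

$$d_{R_*}(P,\hat P)\le\delta_*k^{-4}.$$

*Step 4 (Tracking).* Proposition 4.1(a) gives $|y(t)-y_d(t)|\le C/k$ for $t\ge T_\varepsilon:=t_0+\lambda^{-1}\log k$. Also,
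$$|y_d(t)-y_{\rm ref}(t-(\omega-p)_+)|\le K|\omega-\hat\omega|\le K/k.$$
Taking $k=(C+K)/\varepsilon$ proves (iii). For $\mathcal Q=\mathcal P_s$, Proposition 3.3 gives $n\le Ck^{4/\kappa}$. Since $t_0\le Cn^3$, the bound on $T_\varepsilon$ follows.

*Step 5 (Boundedness).* By Proposition 4.1(b) and continuity, $z$ is bounded. Lemma 2.4 and (2.2) complete the proof of (i). ∎

For the usual funnel $\psi(t)=a_1e^{-a_2t}+a_3$ and $p\ge\omega$, the rate $a_2>0$ and the final width $a_3>0$ can thus be prescribed freely. It suffices to take $\varepsilon<a_3$ and $a_1\ge Ae^{a_2T_\varepsilon}$.

The next result shows that an initial transient and the preview term are unavoidable, even when the string and its state are known.

**Proposition 4.3.** *Fix $P\in\mathcal P$ and an initial state. Then $y|_{[0,\omega]}$ does not depend on the input. Moreover, let $p<\omega$, $L>0$ and $t\ge\omega$. For every controller with preview $p$, there is a reference with $|\dot y_{\rm ref}|\le L$ and $|y_{\rm ref}|\le L(\omega-p)$ such that*
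$$|y(t)-y_{\rm ref}(t)|\ge L(\omega-p).$$

*Proof.* Consider two solutions with the same initial state and the same torque $u$ on $[0,t_1]$. As in (2.4), the energy $E$ of their difference vanishes up to time $t_1$. At time $t_1+s$, where $0\le s\le\omega$, restrict the integral in $E$ to $[s/\omega,1]$. The derivative of this restricted energy is at most
$$-ab-\tfrac12(Za^2+b^2/Z)\le0,$$
evaluated at the moving endpoint. So the two bit velocities agree on $[0,t_1+\omega]$. The case $t_1=0$ is the first claim.

Now take $t_1=t-\omega$ and $y_{\rm ref}^\pm(s)=\pm L\min\{(s-t_1-p)_+,\omega-p\}$. These references agree up to time $t_1+p$, so they produce the same value $y(t)$. At time $t$ they differ by $2L(\omega-p)$. ∎

### 4.2 Delayed measurement of the bit error

Suppose now that the controller receives $z$ and
$$e(t)=y(t-\tau)-y_{\rm ref}(t-\tau)$$
for some $\tau\ge0$. Here $y$ is extended to $[-\tau,0]$ by a Lipschitz history that matches $y(0)$. The case $\tau=\omega$ gives the measurements used in [5, Thm. 4.4]. We assume that the reference is known in advance.

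The controller searches through a dense list of candidates, in the tradition of Mårtensson [20] and of Fu and Barmish [10]. For all integers $K,N\ge1$, choose a countable dense set of models in the compact class $\mathcal P(K,N)$, where $N$ stands for a constant function. Let $(\hat P_i,k_i)_{i\ge1}$ be a sequence in which every pair of such a model and a positive integer occurs infinitely often.

> **Controller B.** Put $\varepsilon=\frac12\inf\psi$, $t_1=0$ and $w(0)=u(0)-\gamma z(0)$.
>
> In stage $i$, apply (4.1) with $(\hat P,k,t_0,y_d)=(\hat P_i,k_i,t_i,y_{\rm ref})$. Let $B_i$ be the number $B$ of Proposition 4.1 for $t_0=t_i$. The stage ends at the first time $t_{i+1}\ge t_i+i+B_i$ at which $|e|\ge\varepsilon$ or $|z|\ge i$, if there is one.
>
> The correction term is $I=-\operatorname{sgn}(e)\,(|e|-\varepsilon)_+$.

The construction of $w^*$ does not involve $K$ or $\Lambda$. So the controller uses no information about the string or about $\tau$.

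**Theorem 4.4.** *Let $P$ belong to some class $\mathcal P(K,\Lambda)$. Let $v_0,\sigma_0\in H^1(0,1)$, $y_{\rm ref}\in W^{1,\infty}(\mathbb R)$, $\tau\ge0$ and $\inf\psi>0$. Then, under Controller B:*

*(i) The closed loop has a unique global solution with finitely many stages, and $u,w,v,\sigma,\dot y$ are bounded.*

*(ii) $I\in W^{1,\infty}(0,\infty)$, and $|y(t-\tau)-y_{\rm ref}(t-\tau)+I(t)|<\psi(t-\tau)$ for all $t\ge0$.*

*(iii) There is $T<\infty$ such that $I(t)=0$ and $|y(t)-y_{\rm ref}(t)|<\psi(t)$ for all $t\ge T$.*

*Proof.* Every stage lasts at least one time unit, and $w$ is locally Lipschitz. So Lemma 2.2 gives a unique global solution.

*Step 1 (A successful candidate).* Enlarge $K$ to an integer that also bounds $|y_{\rm ref}|$ and $|\dot y_{\rm ref}|$. Choose an integer $N\ge\Lambda(R_*)$. Clipping the velocity argument of $F$ to $[-R_*,R_*]$ gives a string in $\mathcal P(K,N)$ at $d_{R_*}$-distance zero from $P$. Hence listed models in $\mathcal P(K,N)$ come arbitrarily close to $P$ in $d_{R_*}$.

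These models and $P$ all lie in $\mathcal P(K,\max\{\Lambda,N\})$. Take the constants of Proposition 4.1 for this class. Choose an integer $k$ with $2C/k\le\varepsilon/2$, and then one of these models $\hat P$ with $d_{R_*}(P,\hat P)\le\delta_*k^{-4}$.

*Step 2 (The search stops).* Suppose that there are infinitely many stages. Then $(\hat P_i,k_i)=(\hat P,k)$ for arbitrarily large $i$. Consider the solution obtained by continuing such a stage forever. For large $i$ and all $t\ge t_i+i+B_i$, Proposition 4.1 gives

$$|e(t)|\le\frac\varepsilon2+C'B_ie^{-\lambda(i+B_i-\tau)},\qquad |z(t)|\le R_*+1+C'B_i^2e^{-\lambda(i+B_i)},$$

with $C'$ independent of $i$. The function $B\mapsto B^2e^{-\lambda B}$ is bounded. So for large $i$ the right sides are less than $\varepsilon$ and $i$, respectively. That stage never ends, a contradiction.

*Step 3 (Conclusion).* In the last stage $w$ is bounded, and eventually $|z|<i$ and $|e|<\varepsilon$. Lemma 2.4 gives (i), and (iii) follows from the definition of $I$. Finally, $e$ is bounded and Lipschitz, and $|e+I|\le\varepsilon<\psi$. This gives (ii). ∎

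**Remark 4.5.** The inequality in (ii) holds by the definition of $I$; the substance of the theorem lies in (i) and (iii). The controller of [5] does not have property (iii).

Indeed, without friction its equations are $\dot y(t)=-\alpha y(t)-\beta w(t-\omega)$ for $t\ge\omega$ and $\dot I(t)=-\alpha I(t)-\beta(w(t)-w(t-2\omega))$, with constants $\alpha,\beta>0$. They imply
$$I(t)=y(t+\omega)-y(t-\omega)+O(e^{-\alpha t}).$$
So (1.2) makes $y$ follow $y_{\rm ref}(\cdot-2\omega)$, as anticipated in [5, Rem. 4.5]. That controller has preview $-\omega$, and by Proposition 4.3 the lag can only be removed by using more preview.

## 5 Conclusion

We have considered drill strings with unknown coefficients of bounded variation and unknown monotone friction as in Assumption 2.1. With enough preview, the actual bit velocity error can be brought into any funnel of positive width and kept there. The top velocity suffices when a priori bounds are available, and a delayed bit error removes the need for such bounds.

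Several limitations remain. For general monotone friction the learning time comes from compactness and is not explicit. For piecewise smooth friction it is polynomial, but the exponent produced by the proof is large, and we give no bound on the cost of selecting the model. The time $T$ in Theorem 4.4 is not estimated. Set-valued distributed friction and velocity-weakening friction are not covered. We also leave open whether the a priori bounds can be dropped when only $z$ is measured, and whether the particular feedback law of [5] tolerates a mismatch in $\omega$.
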